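\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{exa}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\Aw}{\mathscr{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\down}{{\downarrow}}

\title{Growing Awareness in Awareness-Based Indistinguishability Logic:\\ Decidable for One Agent, Undecidable for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Awareness-Based Indistinguishability Logic (AIL) of Kubono and Tojo, an agent who understands a question may come to know its answer explicitly by becoming aware of other propositions. We extend the full language of AIL with operators that add or remove finitely many named atoms, and with a quantifier read ``whatever finite set of atoms the agent becomes aware of.'' There are infinitely many atoms, and awareness sets may be infinite. We prove that validity is decidable for one agent, both over all models and over uniform models, in which awareness is the same at every world. Over uniform models, no primitive recursive algorithm decides it. For two agents, each with her own quantifier, validity is undecidable over both classes, even if explicit knowledge is the only other modality.
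\end{abstract}

\textit{Keywords}: Awareness logic, Explicit knowledge, Knowability, Decidability, Well-quasi-orders.

\section{Introduction}

In the logic of Fagin and Halpern \cite{FH} with awareness generated by atoms (FH logic), explicit knowledge is implicit knowledge of which the agent is aware. Once she is aware of a question, further awareness cannot help her to answer it. Kubono and Tojo \cite{KT} objected that a student may understand a geometry problem and still overlook the fact that solves it. Their logic $\mathcal{AIL}$ has, besides the usual relation $\sim$ for implicit knowledge, a relation $\approx$ between worlds that agree on everything the agent is aware of. Explicit knowledge is evaluated over the transitive closure of the two relations. Becoming aware of $q$ can then produce explicit knowledge of $p$.

This raises a question that is trivial in FH logic: \emph{what can an agent come to know explicitly merely by becoming aware of more?} Kubono and Tojo compare implicit and explicit knowledge by means of operators that add or remove given atoms, and they propose dynamics as a direction for further work. However, the missing proposition is usually one that cannot be named in advance. We therefore add a quantifier $\boxplus_i$, where $\boxplus_i\varphi$ says that $\varphi$ holds after agent $i$ becomes aware of any finite set of atoms.

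Throughout, the set of atoms is countably infinite, updates are finite, and awareness sets are arbitrary. A model is \emph{uniform} if each agent has the same awareness set at all worlds. We prove the following.
\begin{itemize}
\item For one agent, validity in the full language is decidable, over uniform models and over all models (Theorem 1).
\item For one agent and uniform models, validity is not primitive recursive (Theorem 2).
\item For two agents, validity is undecidable over both classes, already with only the two quantifiers and the two explicit knowledge operators (Theorem 3).
\end{itemize}

The first result is the main one. Its proof faces two obstacles. First, any two increases of awareness can be combined, so the stages of awareness cannot be unravelled into a tree. We arrange them around a chain, in such a way that Kruskal's tree theorem still applies. Second, a failure of explicit knowledge is witnessed by a path of worlds, which in a uniform model must have existed at all earlier stages. We have no bound on the length of this path, and we treat it by computing a transitive closure of a relation on words.

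Section 2 gives two examples, and Section 3 defines the logic. Section 4 contains the combinatorial lemmas. Decidability is proved in Section 5 and the lower bounds in Section 6. Section 7 discusses earlier work, and Section 8 lists remaining questions.

\section{Examples with Growing Awareness}

We write $A$ for awareness, $E$ for explicit knowledge and $\Diamond$ for $\neg\boxplus\neg$. The first example is a two-atom version of the geometry example in \cite{KT}.

\begin{exa}
Let $p$ be the answer to a problem and $q$ an auxiliary fact. Both hold at the world $w$, only $p$ holds at $v$, and neither holds at $u$. The classes of $\sim$ are $\{w\}$ and $\{v,u\}$. At every world, the student is aware of $p$ alone.
\end{exa}

The path $w\approx v\sim u$ prevents explicit knowledge of $p$ at $w$. If a teacher mentions $q$, without saying whether it is true, the first link disappears. Thus $Ap\wedge\neg Ep\wedge\Diamond Ep$ holds at $w$. This formula says that some hint would help, and it does not name the hint. It is unsatisfiable in FH logic.

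\begin{exa}
Modify Example 1 so that $q$ is false everywhere, and the awareness set is $\{p\}$ at $w$ and $\{p,q\}$ at $v$ and $u$.
\end{exa}

The relation $\approx$ requires equal awareness sets, so now $Ep$ holds at $w$. Mentioning $q$ makes the awareness sets equal and destroys this knowledge. In uniform models, which are used in \cite{KRT,Kub}, growth can only remove links. The two classes therefore have different logics, and we treat both.

\section{Awareness-Based Indistinguishability Logic with Growth}

\subsection{Language}

\begin{df}
Let $\PP$ be a countably infinite set of atoms and $\mathcal G$ a finite set of agents. Formulae are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid A_i\varphi\mid I_i\varphi\mid E_i\varphi\mid[\approx]_i\varphi\mid[\circ^+]_i\varphi\mid[+Q]_i\varphi\mid[-Q]_i\varphi\mid\boxplus_i\varphi,
\]
where $p\in\PP$, $i\in\mathcal G$, and $Q\subseteq\PP$ is finite.
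\end{df}

The set $At(\varphi)$ consists of the atoms in $\varphi$, including those in its updates. The duals of $I_i,E_i,[\approx]_i,\boxplus_i$ are written $\hat I_i,\hat E_i,\langle\approx\rangle_i,\Diamond_i$. With one agent, we omit subscripts.

\subsection{Semantics}

Apart from uniformity and $\boxplus_i$, the following notions are those of \cite{KT}.

\begin{df}
A model is a tuple $M=\langle W,\{\sim_i,\Aw_i\}_{i\in\mathcal G},V\rangle$. Here $W\neq\emptyset$, each $\sim_i$ is an equivalence relation on $W$, each $\Aw_i:W\to2^\PP$ is constant on the classes of $\sim_i$, and $V:\PP\to2^W$. The model is \emph{uniform} if each $\Aw_i$ is constant. We put $w\approx_iv$ iff $\Aw_i(w)=\Aw_i(v)$ and $w,v$ agree on all atoms in this set.
\end{df}

We call the classes of $\sim_i$ \emph{blocks}. The \emph{EK-accessibility relation} $(\sim_i\circ\approx_i)^+$ is the least equivalence relation containing $\sim_i$ and $\approx_i$. The models $M[+Q]_i$ and $M[-Q]_i$ result from replacing each $\Aw_i(w)$ with $\Aw_i(w)\cup Q$ and $\Aw_i(w)\setminus Q$, respectively.

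\begin{df}
Atoms and connectives are interpreted as usual. The operators $I_i$, $[\approx]_i$ and $[\circ^+]_i$ are the necessity operators of $\sim_i$, $\approx_i$ and EK-accessibility. Moreover,
\begin{align*}
M,w\vDash A_i\varphi&\quad\text{iff}\quad At(\varphi)\subseteq\Aw_i(w);\\
M,w\vDash E_i\varphi&\quad\text{iff}\quad M,w\vDash A_i\varphi\wedge[\circ^+]_i\varphi;\\
M,w\vDash[\pm Q]_i\varphi&\quad\text{iff}\quad M[\pm Q]_i,w\vDash\varphi;\\
M,w\vDash\boxplus_i\varphi&\quad\text{iff}\quad M[+Q]_i,w\vDash\varphi\text{ for every finite }Q\subseteq\PP.
\end{align*}
\end{df}

\subsection{Basic Properties}

\begin{lemma}\label{mono}
If $M$ is uniform and $X\subseteq Y$, then the relation $\approx_i$ of $M[+Y]_i$ is contained in that of $M[+X]_i$.
\end{lemma}
\begin{proof}
In both models all awareness sets of $i$ are equal. Agreement on a set of atoms implies agreement on its subsets.
\end{proof}

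In FH logic, there is no $[\approx]_i$ or $[\circ^+]_i$, and $E_i\varphi$ means $A_i\varphi\wedge I_i\varphi$. The truth of $\varphi$ then depends only on the awareness of atoms in $At(\varphi)$. Hence $\boxplus_i\varphi$ is just the finite conjunction of the formulae $[+Q]_i\varphi$ for $Q\subseteq At(\varphi)$. Example 1 shows that this equivalence fails in $\mathcal{AIL}$.

\section{Finite Descriptions of Infinite Growth}

A preorder is a \emph{well-quasi-order} if every infinite sequence has terms $x_i\le x_j$ with $i<j$. Every subset $Y$ then has finitely many members such that each member of $Y$ is above one of them. We use two classical results. By Higman's lemma \cite{Hig}, finite sequences over a well-quasi-order are well-quasi-ordered by embedding. By Kruskal's theorem \cite{Kru}, in every infinite sequence of finite rooted trees with labels from a finite set, some tree maps into a later one, preserving order and labels.

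\subsection{Histories}

For labelled preorders, $D\to D'$ means that there is a monotone, label-preserving map from $D$ to $D'$. The map need not be injective.

\begin{df}
A \emph{history} is a poset built from a root in finitely many or $\omega$ steps. Each step adds a maximal node of one of two kinds:
\begin{itemize}
\item an \emph{ordinary node} over an existing node $u$, its \emph{parent}, which lies above exactly the existing nodes $\le u$;
\item a \emph{spine node}, which lies above all existing nodes.
\end{itemize}
The root also counts as a spine node. In a \emph{$\Sigma$-history}, ordinary nodes have labels in $\Sigma$ and spine nodes have a label $*\notin\Sigma$.
\end{df}

The spine nodes form a chain. For a node $z$ of a finite $\Sigma$-history and a node $u$ of any $\Sigma$-history, define by downward recursion on $z$:
\[
z\lhd u\quad\text{iff}\quad z,u\text{ have the same label, and for each }z'>z\text{ there is }u'\ge u\text{ with }z'\lhd u'.
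\]

\begin{lemma}\label{wqo}
Let $\Sigma$ be finite. For $\Sigma$-histories $Z,H$ with $Z$ finite, $Z\to H$ iff the root $z_0$ of $Z$ satisfies $z_0\lhd u$ for some $u\in H$. The finite $\Sigma$-histories are well-quasi-ordered by $\to$.
\end{lemma}
\begin{proof}
If $h$ witnesses $Z\to H$, then $z\lhd h(z)$ by downward induction. Conversely, start with $h(z_0)=u$, and define $h$ in the order of construction of $Z$, keeping $z\lhd h(z)$. If $z$ is ordinary with parent $y$, choose $h(z)\ge h(y)$ with $z\lhd h(z)$. If $z$ is a spine node, choose for each earlier $y$ some $u_y\ge h(y)$ with $z\lhd u_y$. All $u_y$ have label $*$, so they form a chain. Let $h(z)$ be the largest. The resulting map is monotone.

Unravel $Z$ into the finite tree of strictly increasing sequences starting at the root, each labelled as its last entry. Suppose this tree maps into the tree of $Z'$. By downward induction, the last entry of each sequence is related by $\lhd$ to the last entry of its image. Hence $Z\to Z'$, and Kruskal's theorem gives the second claim.
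\end{proof}

Write $H^\circ$ for the poset of ordinary nodes of $H$. Call $H$ \emph{full} if it has infinitely many spine nodes and each of them is a parent. Then $H^\circ$ is directed: every finite subset has an upper bound. The next lemma replaces any family of labellings of $H^\circ$ with one finite object, without creating new finite patterns.

\begin{lemma}\label{image}
Let $H$ be a full history, $\Sigma$ a finite set, and $\mathcal F$ a non-empty family of maps $H^\circ\to\Sigma$. There are a finite $\Sigma$-labelled preorder $T$ and monotone, label-preserving maps $\bar f:(H^\circ,f)\to T$ for $f\in\mathcal F$ such that:
\begin{enumerate}
\item the connected components of $T$ are the ranges of the maps $\bar f$;
\item if $D$ is a finite labelled poset with a greatest element and $D\to T$, then $D\to(H^\circ,f)$ for some $f\in\mathcal F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard each $(H,f)$ as a $\Sigma$-history. Call a finite $\Sigma$-history \emph{bad} if it maps to none of them. By Lemma \ref{wqo}, there is a finite set $\mathcal Z$ of bad histories such that every bad history receives a map from one of them. Let $N$ be the disjoint union of their sets of nodes.

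Fix $f\in\mathcal F$. For a node $u$ of $(H,f)$, put
\[
c(u)=\{z\in N\mid z\lhd v\text{ for some }v\ge u\}.
\]
The map $c$ is antitone. We claim:
\begin{itemize}
\item[$(\dag)$] If $Z$ is a finite $\Sigma$-history and $h:Z\to H$ is a label-preserving function such that $c\circ h$ is antitone, then $Z$ is not bad.
\end{itemize}
We show by downward induction on $z\in N$ that $z\lhd y$ implies $z\lhd h(y)$ for $y\in Z$. Given $z'>z$, there is $y'\ge y$ with $z'\lhd y'$. Then $z'\in c(h(y'))\subseteq c(h(y))$, as required. By Lemma \ref{wqo}, a member of $\mathcal Z$ that maps to $Z$ would thus map to $(H,f)$. This proves $(\dag)$.

\emph{Names.} Divide the spine into the maximal intervals $\Lambda_1<\dots<\Lambda_m$ on which $c$ is constant. Then $m\le|N|+1$. Let $e(u)$ be the least $j$ such that $u\le s$ for some $s\in\Lambda_j$. The map $e$ is monotone. Call $u$ \emph{central} if also $s\le u$ for some $s\in\Lambda_{e(u)}$. In that case, $c(u)$ is the value of $c$ on $\Lambda_{e(u)}$. All spine nodes are central, as are all nodes with $e(u)=1$.

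Give each node a finite sequence $\nu(u)$ as its \emph{name}. If $u$ is central, let $\nu(u)=(e(u))$. Otherwise $u$ has a parent $y$. Let $\nu(u)=\nu(y)$ if $(c(u),e(u))=(c(y),e(y))$, and otherwise append $(c(u),e(u))$ to $\nu(y)$. If $y$ is central and $u$ is not, then $e(y)<e(u)$. So the names of length one belong exactly to the central nodes. A name determines $c$ and $e$. Its length is at most $|N|+m$, so the number of names is bounded independently of $f$.

Arrange the names into a finite history $G$. For $j=1,\dots,m$, first add the names of length at least two with $e=j$, in order of length. Each is an ordinary node over the name obtained by deleting its last entry. Then add $(j)$ as a spine node. Thus $(1)$ is the root, and $(j)$ is above all names with $e\le j$.

The map $\nu:H\to G$ is monotone. For a non-central node and its parent, this holds by construction. If $u$ is central and $y\le u$, it follows from $e(y)\le e(u)$. Also, $c$ is antitone on $G$. For a name and its parent this is clear, and every node with $e\le j$ lies below a member of $\Lambda_j$.

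\emph{The preorder.} Let $T_f=\{(\nu(u),f(u))\mid u\in H^\circ\}$, preordered by the first coordinate and labelled by the second. Up to isomorphism, there are finitely many $T_f$. Let $T$ be the disjoint sum of one copy of each, and let $\bar f$ be the evident map onto the copy of $T_f$. Since $H^\circ$ is directed, each $T_f$ has a greatest element. This gives 1.

For 2, the poset $D$ maps into a single $T_f$. Build a $\Sigma$-history $Z$ by following the construction of $G$ and replacing each name $n$ with a chain. If $n$ has length one, the chain starts with a spine node. Otherwise it starts with a copy of a node of $H$ named $n$, placed over the last node in the chain of the parent of $n$. The chain continues with the elements of $D$ whose images have first coordinate $n$. These are added as ordinary nodes, each over the preceding node, in an order compatible with $D$.

If $n<n'$, the whole chain of $n$ lies below that of $n'$. Hence $D\to Z$. The projection of $Z$ to $G$ is monotone, and each node of $Z$ can be sent to a node of $H$ with the same name and label. By $(\dag)$, $Z\to(H,f')$ for some $f'\in\mathcal F$. The elements of $D$ have labels in $\Sigma$, so they go to $H^\circ$.
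\end{proof}

\subsection{Closures of Relations on Words}

For a finite alphabet $\Gamma$, we identify a length-preserving relation on $\Gamma^*$ with a language over $\Gamma\times\Gamma$. A language is \emph{closed} if it is closed under deleting letters. Every closed language is a finite union of products whose factors have the form ``$a$ or the empty word'' or the form $C^*$ for a set $C$ of letters \cite{ACBJ}. Closed languages are therefore regular. They are also well-quasi-ordered by inclusion: apply Higman's lemma first to products and then to finite lists of products.

For relations, we write $R;R'$ for composition and $R^*$ for the reflexive-transitive closure. These operations and union preserve closedness. Union and composition are effective on automata. We need the same for the closure.

\begin{lemma}\label{star}
From an automaton for a closed relation $R$, one can compute an automaton for $R^*$.
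\end{lemma}
\begin{proof}
Let $\Gamma=\{1,\dots,n\}$ and $R_{ab}=\{(x,y)\mid(ax,by)\in R\}$. Let $\Delta_{ab}$ be the identity if $a=b$, and empty otherwise. Given relations $U_1,\dots,U_n$, define
\[
R^0_{ab}=R_{ab},\qquad R^i_{ab}=R^{i-1}_{ab}\cup(R^{i-1}_{ai};U_i;R^{i-1}_{ib}).
\]
This is Kleene's algorithm applied to the first letter. If $U_i=(R^{i-1}_{ii})^*$ for all $i$, then $R^i_{ab}$ consists of the $(x,y)$ for which there is a non-empty $R$-path from $ax$ to $by$ whose intermediate words start with letters $\le i$. In this case $(R^*)_{ab}=\Delta_{ab}\cup R^n_{ab}$. If we only have $U_i\subseteq(R^{i-1}_{ii})^*$ on words of length $k$, then induction on $i$ gives $R^i_{ab}\subseteq(R^*)_{ab}$ on words of length $k$.

Call a finite set $\mathcal S$ of pairs of regular relations \emph{self-supporting} if, for each $(R,U)\in\mathcal S$, there are $(R_1,U_1),\dots,(R_n,U_n)\in\mathcal S$ such that
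\[
R_i\subseteq R^{i-1}_{ii}\quad\text{and}\quad U_{ab}\subseteq\Delta_{ab}\cup R^n_{ab}\qquad\text{for all }i,a,b.
\]
This property is decidable. It implies $U\subseteq R^*$ for all $(R,U)\in\mathcal S$, by simultaneous induction on the length of words. If $U$ is moreover reflexive and transitive and contains $R$, then $U=R^*$. The algorithm searches for a self-supporting set containing such a pair for the given $R$.

To see that the search succeeds, form a tree with root $R$. The children of a node $C$ are the $n$ relations $C^{i-1}_{ii}$, computed with the true closures as the $U_i$. Each child is closed, and is contained in $(C^*)_{ii}$. Since $C^*$ is closed, $(C^*)_{ii}\subseteq C^*$. So closures decrease along branches.

By the well-quasi-ordering, every infinite branch has a node $C'$ with a proper ancestor $C\subseteq C'$. Then $C'^*=C^*$. Cut each branch at its first such node. By K\"onig's lemma, the remaining tree is finite. The pairs $(C,C^*)$ for its inner nodes form a self-supporting set: for a child that is a leaf, use the pair of the ancestor just described.
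\end{proof}

\section{Decidability for One Agent}

We show that three conditions are equivalent: having a uniform model, having a quasimodel, and having a finite certificate. The second is co-recursively enumerable and the third is recursively enumerable. Subsection 5.4 adapts the argument to all models.

\subsection{Types and Quasimodels}

Fix a one-agent formula $\varphi_0$, and let $F=At(\varphi_0)$. We may assume that $E$ does not occur, since $A\psi\wedge[\circ^+]\psi$ has the same meaning and atoms as $E\psi$. All formulae mentioned below are subformulae of $\varphi_0$.

An \emph{edit} is a map $\eps:2^F\to2^F$. For $Q\subseteq F$, the edits $\eps+Q$ and $\eps-Q$ send $S$ to $\eps(S)\cup Q$ and $\eps(S)\setminus Q$. For finite $X\subseteq\PP\setminus F$, let $M^{\eps,X}$ be $M$ with the awareness sets
\[
\eps(\Aw(w)\cap F)\cup(\Aw(w)\setminus F)\cup X.
\]
The operator $[\pm Q]$ leads from $M^{\eps,X}$ to $M^{\eps\pm Q,X}$. The quantifier ranges over the models $M^{\eps+Q,X'}$ with $Q\subseteq F$ and $X'\supseteq X$.

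\begin{df}
A \emph{description} $t$ consists of a \emph{profile} $(S_t,P_t)$ of two subsets of $F$, and a set of expressions $\psi^\eps$. For each edit $\eps$, membership in this set respects $\neg$ and $\wedge$, and
\[
p^\eps\in t\text{ iff }p\in P_t,\qquad(A\psi)^\eps\in t\text{ iff }At(\psi)\subseteq\eps(S_t),\qquad([\pm Q]\psi)^\eps\in t\text{ iff }\psi^{\eps\pm Q}\in t.
\]
Descriptions $s,t$ are \emph{$\eps$-alike} if $\eps(S_s)=\eps(S_t)$ and $P_s,P_t$ agree on this set.

A \emph{type} is a pair $(t,\kappa)$, where $\kappa$ is a set of descriptions, called the \emph{neighbourhood}, and $t\in\kappa$. Whenever $s\in\kappa$ and $t$ are $\eps$-alike, we require:
\begin{itemize}
\item if $([\approx]\psi)^\eps\in t$, then $\psi^\eps\in s$;
\item if $([\circ^+]\psi)^\eps\in t$, then $\psi^\eps\in s$ and $([\circ^+]\psi)^\eps\in s$.
\end{itemize}
\end{df}

The profile records which atoms of $F$ are in the initial awareness set and which are true. A type inherits the profile and the expressions of its description. There are finitely many types. We use three further notions.
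\begin{itemize}
\item Two types are \emph{$\eps$-linked} if they have the same neighbourhood and $\eps$-alike descriptions.
\item We write $a\rightsquigarrow a'$ if $a,a'$ have the same profile, and $(\boxplus\psi)^\eps\in a$ implies $\psi^{\eps+Q}\in a'$ for all $Q\subseteq F$.
\item A set of types is \emph{coherent} if its members have the same $S_t$ and the same expressions $([\circ^+]\psi)^\eps$, and a member contains $(I\psi)^\eps$ exactly when all members contain $\psi^\eps$.
\end{itemize}

\begin{df}
A \emph{quasimodel} consists of a set $W$ with an equivalence relation $\sim$, a directed poset $O$, and types $\tau(w,o)$ for $w\in W$ and $o\in O$, such that:
\begin{itemize}
\item[(Q0)] All these types have the same $S_t$.
\item[(Q1)] Some $\tau(w,o)$ contains $\varphi_0^{\mathrm{id}}$, and each set $\{\tau(v,o)\mid v\sim w\}$ is coherent.
\item[(Q2)] If $o\le o'$, then $\tau(w,o)\rightsquigarrow\tau(w,o')$. If $(\boxplus\psi)^\eps\notin\tau(w,o)$, then $\psi^{\eps+Q}\notin\tau(w,o')$ for some $Q\subseteq F$ and $o'\ge o$.
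\item[(Q3)] Let $D\subseteq O$ be finite with greatest element $o$. Call two worlds $\eps$-linked on $D$ if their types are $\eps$-linked at each member of $D$. If $([\approx]\psi)^\eps\notin\tau(w,o)$, then $w$ is $\eps$-linked on $D$ to some $v$ with $\psi^\eps\notin\tau(v,o)$. If $([\circ^+]\psi)^\eps\notin\tau(w,o)$, then some $v$ with $\psi^\eps\notin\tau(v,o)$ is reached from $w$ by finitely many steps, each along $\sim$ or an $\eps$-link on $D$.
\end{itemize}
\end{df}

\begin{lemma}\label{quasi}
If $\varphi_0$ is satisfiable in a uniform model, it has a quasimodel. If it has a quasimodel, it has a countable one. The formulae without a quasimodel are recursively enumerable.
\end{lemma}
\begin{proof}
Given $M$, let $O$ consist of the finite subsets of $\PP\setminus F$. The description of $w$ at $X$ has the profile of $w$ in $M$, and contains $\psi^\eps$ iff $M^{\eps,X},w\vDash\psi$. Put $w\equiv_Xv$ if $(\Aw(w)\setminus F)\cup X=(\Aw(v)\setminus F)\cup X$ and $w,v$ agree on this set. The neighbourhood of $\tau(w,X)$ consists of the descriptions at $X$ of the worlds $v\equiv_Xw$.

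In $M^{\eps,X}$, we have $w\approx v$ iff $w\equiv_Xv$ and their descriptions are $\eps$-alike. Hence each $\tau(w,X)$ is a type, and (Q1), (Q2) and the case $|D|=1$ of (Q3) follow from the semantics. Uniformity gives (Q0). It also makes $w\equiv_Xv$ imply $w\equiv_{X'}v$ for $X'\subseteq X$, which gives the rest of (Q3).

Quasimodels are the models of a recursive, two-sorted first-order theory computed from $\varphi_0$, with one binary predicate for each type. Only the paths in (Q3) need comment. Two worlds with the same types on $D$ are $\eps$-linked on $D$. So a shortest path meets each tuple of types at most twice, and (Q3) is one first-order sentence for each size of $D$. The L\"owenheim--Skolem and completeness theorems give the remaining claims.
\end{proof}

\subsection{Certificates}

Let $T$ and $B$ be finite preorders, both written $\preceq$. Each element of $T$ is labelled by a type, and we apply the terminology for types to it. Each $b\in B$ is labelled by a set $\lambda(b)\subseteq T$. The elements of $T$ stand for states of worlds and those of $B$ for states of blocks.

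A \emph{run} on a poset $D$ is a monotone map $r:D\to T$. A \emph{carrier} on $D$ is a monotone map $\beta:D\to B$. It \emph{carries} $r$ if $r(u)\in\lambda(\beta(u))$ for all $u$. Two runs are $\eps$-linked if their values are $\eps$-linked at every node. We write $r\Rightarrow_\eps r'$ if $r$ is $\eps$-linked to a run $r''$ such that some carrier carries both $r''$ and $r'$.

\begin{df}
The pair $(T,B)$ is a \emph{certificate} if the following hold.
\begin{itemize}
\item[(C0)] All elements of $T$ have the same $S_t$.
\item[(C1)] Some member of some $\lambda(b)$ contains $\varphi_0^{\mathrm{id}}$. Each $\lambda(b)$ is coherent. If $a\preceq a'$ in $T$, then $a\rightsquigarrow a'$.
\item[(C2)] If $a\in\lambda(b)$ and $(\boxplus\psi)^\eps\notin a$, then there are $Q\subseteq F$, $b'\succeq b$ and $a'\in\lambda(b')$ with $a'\succeq a$ and $\psi^{\eps+Q}\notin a'$.
\item[(C3)] Each component of $B$ has a greatest element $b^*$ with this property: if $b\preceq b^*$ and $a\in\lambda(b)$, then $\lambda(b^*)$ contains a greatest element of the component of $a$ in $T$.
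\end{itemize}
In addition, for every finite poset $D$ with a greatest element $d$:
\begin{itemize}
\item[(C4)] If $\beta$ is a carrier on $D$, $u\in D$ and $a\in\lambda(\beta(u))$, then $\beta$ carries a run with value $a$ at $u$.
\item[(C5)] Let $r$ be a run on $D$. If $([\approx]\psi)^\eps\notin r(d)$, then $r$ is $\eps$-linked to a run $r'$ that has a carrier and satisfies $\psi^\eps\notin r'(d)$. If $([\circ^+]\psi)^\eps\notin r(d)$, then $r\Rightarrow_\eps^*r'$ for some run $r'$ with $\psi^\eps\notin r'(d)$.
\end{itemize}
\end{df}

\begin{lemma}\label{extract}
If $\varphi_0$ has a countable quasimodel, it has a certificate.
\end{lemma}
\begin{proof}
Build a full history $H$ with a monotone map $\pi:H\to O$. Send the root to an $o$ at which $\varphi_0^{\mathrm{id}}$ occurs. Add spine nodes infinitely often, sending each to an upper bound of all previous values. For each node $u$ and each $o'\ge\pi(u)$, eventually add an ordinary node over $u$ with value $o'$. The types $\tau(w,\pi(u))$ then form a quasimodel on $H^\circ$. So we may assume $O=H^\circ$.

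Apply Lemma \ref{image} to the maps $\tau(w,\cdot)$ for $w\in W$. This gives $T$ and runs $r_w$ on $H^\circ$. Apply it again to the maps $u\mapsto\{r_w(u)\mid w\in x\}$, one for each block $x$. This gives $B$ and carriers $\beta_x$ with
\[
\lambda(\beta_x(u))=\{r_w(u)\mid w\in x\}.
\]
Every element of $T$ or $B$ is a value of one of these maps. Hence (C0), (C2) and the first two parts of (C1) follow from (Q0)--(Q2). For the last part of (C1), apply Lemma \ref{image}(2) to a two-element chain, and use (Q2).

For (C3), let the component be the range of $\beta_x$. For each component of $T$ that is the range of some $r_w$ with $w\in x$, choose one such $w$ and a node at which $r_w$ takes a greatest value. Also choose a node at which $\beta_x$ does. Take $u$ above these finitely many nodes, and put $b^*=\beta_x(u)$.

For (C4), Lemma \ref{image}(2) gives a block $x$ and a monotone $h:D\to H^\circ$ with $\lambda\circ\beta=\lambda\circ\beta_x\circ h$. Then $a=r_w(h(u))$ for some $w\in x$, and $\beta$ carries $r_w\circ h$.

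For (C5), Lemma \ref{image}(2) gives a world $w$ and a monotone $h:D\to H^\circ$ such that $r$ and $r_w\circ h$ have the same types. In particular, these runs are $\eps$-linked. Apply (Q3) to $w$ and $h(D)$. For every block $x$, the carrier $\beta_x\circ h$ carries all $r_v\circ h$ with $v\in x$. This gives the first part of (C5). It also gives $r\Rightarrow_\eps r_w\circ h$, and $r_v\circ h\Rightarrow_\eps r_{v'}\circ h$ for each step from $v$ to $v'$ in (Q3). The second part follows.
\end{proof}

\begin{lemma}\label{check}
It is decidable whether a given pair $(T,B)$ is a certificate.
\end{lemma}
\begin{proof}
Only (C4) and (C5) are not finite checks. For a word $x=x_1\dots x_k$ over a preorder, let $D_x$ be the set $\{1,\dots,k\}$, with $i$ below $j$ iff $i\le j$ and $x_i\preceq x_j$.

Given a run or carrier on $D$, list its values along a linear extension of $D$ to obtain a word $x$. The order of $D_x$ contains that of $D$, and the greatest element is the same. Every run or carrier on $D_x$ is thus also one on $D$. So it suffices to test the conditions on the posets $D_x$, with $x$ itself as the given run or carrier. Here $x$ ranges over the regular set of words whose last letter is above all their letters.

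Write maps on $D_x$ as additional tracks under $x$. Monotonicity is a condition on pairs of positions. Being linked and being carried are conditions on single positions. All these conditions define effectively regular, closed languages, and existential quantification over a track preserves both properties. Hence (C4), with a marked position for $u$, and the first part of (C5) are inclusions between effectively regular languages.

For the second part of (C5), relate the two-track word $(x,y)$ to $(x,y')$ if $y,y'$ are runs on $D_x$ and $y\Rightarrow_\eps y'$. This is an effectively regular, closed relation. Lemma \ref{star} computes its closure, so we again obtain an inclusion between regular languages.
\end{proof}

\subsection{Construction of a Model}

\begin{lemma}\label{build}
If $\varphi_0$ has a certificate, it is satisfiable in a uniform model.
\end{lemma}
\begin{proof}
\emph{Step 1: one block.} A \emph{seed} consists of a finite lattice $D$, a carrier $\beta$ on it, and a list of two runs carried by $\beta$. We enlarge a seed in $\omega$ rounds, each with three parts.
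\begin{enumerate}
\item For each node $u$ and each $a\in\lambda(\beta(u))$, add to the list a run with value $a$ at $u$, using (C4).
\item For each listed run $r$, each node $u$ present at the start of the round, and each $(\boxplus\psi)^\eps\notin r(u)$, add a node over $u$. Extend $\beta$ and $r$ by the values $b',a'$ from (C2). Extend the other runs using (C4) for the two-element chain with values $\beta(u),b'$.
\item Add a node above all others. The poset is connected, so $\beta$ and each run have their values in one component. Extend them by the greatest elements from (C3).
\end{enumerate}
Each round yields a finite lattice with the old one as a lower set. Indeed, old nodes keep their joins, and the only upper bounds of a node added in part 2 are itself and the new top.

In the limit, we obtain a poset $L$ in which finite sets, including the empty set, have joins. Each $\down u=\{v\mid v\le u\}$ is a finite lattice. We also obtain a carrier $\beta$ on $L$ and a countable list of runs. By construction and (C1):
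\begin{itemize}
\item[(a)] the values of the listed runs at $u$ form exactly the coherent set $\lambda(\beta(u))$;
\item[(b)] a listed run $r$ has a constant profile, and $(\boxplus\psi)^\eps\in r(u)$ iff $\psi^{\eps+Q}\in r(v)$ for all $Q\subseteq F$ and $v\ge u$.
\end{itemize}
Each entry of the list becomes a world $w$ with run $r_w$. These worlds form a block $x$, and we write $L_x$ for $L$.

\emph{Step 2: all blocks.} We create blocks one at a time, and partition their worlds into \emph{cells}. The first block grows from a one-node seed with a run containing $\varphi_0^{\mathrm{id}}$. Each of its worlds starts a cell.

Consider an existing world $w\in x$, a node $u\in L_x$, and a seed on $\down u$ whose first run has the same neighbourhoods as $r_w$ at all nodes of $\down u$. Grow a new block from this seed, using fresh nodes. The world extending the first run joins the cell of $w$, and every other world starts a new cell. Schedule the countably many tasks so that each is performed infinitely often. The following properties are maintained:
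\begin{itemize}
\item[(c)] a finite subset of $L_x\cap L_y$ has the same join in $L_x$ and $L_y$;
\item[(d)] if $w\in x$ and $v\in y$ are in one cell, then $r_w$ and $r_v$ have the same neighbourhood at each node of $L_x\cap L_y$.
\end{itemize}
Indeed, the poset of a new block meets the older posets only inside $\down u$. There its joins are those of $L_x$, and its first run has the neighbourhoods of $r_w$.

\emph{Step 3: the model.} Let the blocks be the classes of $\sim$, and interpret the atoms of $F$ by the profiles. Choose distinct atoms outside $F$: one for each cell, true exactly on that cell, and an atom $q_u$ for each node $u$, true exactly on the blocks $x$ with $u\in L_x$. Any remaining atoms are false everywhere. The awareness set consists of all cell atoms and the set $S_t$ from (C0). This defines a uniform model $M$.

For finite $X\subseteq\PP\setminus F$ and $w\in x$, put
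\[
X_x=\{u\in L_x\mid q_u\in X\},\qquad a(w,X)=r_w\bigl({\textstyle\bigvee}X_x\bigr).
\]
For $w\in x$ and $v\in y$, we have $w\approx v$ in $M^{\eps,X}$ iff $w,v$ share a cell, their profiles are $\eps$-alike, and $X_x=X_y$. This has two consequences.
\begin{itemize}
\item[(e)] If $w\approx v$ in $M^{\eps,X}$, then $a(w,X)$ and $a(v,X)$ are $\eps$-linked.
\item[(f)] Let $w\in x$ and $u=\bigvee X_x$. Suppose $r'',r'$ are runs on $\down u$ with a common carrier, and $r''$ is $\eps$-linked to the restriction of $r_w$. Then some block $y$ with $\bigvee X_y=u$ has worlds $v'',v'$ whose runs extend $r'',r'$, with $w\approx v''$ in $M^{\eps,X}$.
\end{itemize}
Statement (e) follows from (c) and (d). For (f), infinitely many blocks were attached to $w$ with this seed. Since $X$ is finite, one of them, $y$, has no fresh node whose atom is in $X$. As $X_x\subseteq\down u$, this gives $X_y=X_x$.

We now prove by induction on $\psi$, for all $w,\eps,X$, that
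\[
M^{\eps,X},w\vDash\psi\quad\text{iff}\quad\psi^\eps\in a(w,X).
\]
\begin{itemize}
\item For atoms, connectives, $A$ and $[\pm Q]$, use the definition of a description. For $I$, use (a).
\item For $\boxplus$, use (b). Enlarging $X$ can only increase $\bigvee X_x$, and any $v\ge\bigvee X_x$ in $L_x$ is obtained by adding $q_v$.
\item If $([\approx]\psi)^\eps\in a(w,X)$, then by (e) all $\approx$-related worlds have $\psi^\eps$. Otherwise, (C5) for $\down\bigvee X_x$, and (f) with $r''=r'$, give a related world without it.
\item The expression $([\circ^+]\psi)^\eps$ is preserved along $\sim$ by (a) and along $\approx$ by (e), and it implies $\psi^\eps$. If it is absent from $a(w,X)$, then (C5) gives a finite $\Rightarrow_\eps$-sequence on $\down\bigvee X_x$. Applying (f) to each step yields an EK-accessible world without $\psi^\eps$.
\end{itemize}
With $\eps=\mathrm{id}$ and $X=\emptyset$, the formula $\varphi_0$ holds at a world of the first block.
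\end{proof}

\subsection{Arbitrary Models}

Define \emph{weak} quasimodels and \emph{weak} certificates by dropping (Q0) and (C0), and requiring (Q3) and (C5) only for $|D|=1$. The proof of Lemma \ref{quasi} gives a weak quasimodel from any model of $\varphi_0$. The rest of that lemma, and Lemmas \ref{extract} and \ref{check}, hold for the weak notions with the same proofs. Only the construction changes.

\begin{lemma}\label{weak}
If $\varphi_0$ has a weak certificate, it is satisfiable.
\end{lemma}
\begin{proof}
Keep Step 1 of Lemma \ref{build}. In Step 2, grow every block from a seed with a single fresh node, so that the $L_x$ are disjoint. Give each block $x$ a finite set $J_x$ of older nodes, empty for the first block.

A task now consists of a world $w\in x$, a finite $Y\subseteq L_x$, and a one-node seed whose first run has the neighbourhood of $r_w(\bigvee Y)$. The new block $y$ gets $J_y=J_x\cup Y$. Cells and scheduling are as before. In place of (c) and (d), we maintain:
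\begin{itemize}
\item[(d$'$)] Let $w\in x$ and $v\in y$ share a cell, and let $Y\subseteq L_x$ and $Y'\subseteq L_y$ be finite with $J_x\cup Y=J_y\cup Y'$. Then $r_w(\bigvee Y)$ and $r_v(\bigvee Y')$ have the same neighbourhood.
\end{itemize}
When a new block $y$ is compared with an older block, the equality forces $Y'=\emptyset$. The claim then follows from (d$'$) for the world and the set in the task that created $y$.

In Step 3, let $q_u$ be true on $x$ iff $u\in J_x\cup L_x$. The awareness set on $x$ consists of the cell atoms, the $q_u$ with $u\in J_x$, and the set $S_t$ of the block, which is well defined by (a) and (b). Define $X_x$ and $a(w,X)$ as before.

In $M^{\eps,X}$, the node atoms that are both true and in the awareness set on $x$ are those of $J_x\cup X_x$. Hence (d$'$) gives (e). Next, let $a'',a'\in\lambda(b)$, with $a''$ $\eps$-linked to $a(w,X)$. Among the blocks created for $w$, $Y=X_x$ and this seed, choose $y$ with $X_y=\emptyset$. Outside $F$, the blocks $x$ and $y$ have the same awareness set in $M^{\eps,X}$, and they agree on the node atoms in it. So $y$ has worlds $v'',v'$ with $w\approx v''$, $a(v'',X)=a''$ and $a(v',X)=a'$. This is (f) for one-node runs. The final induction now goes through with the one-node case of (C5).
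\end{proof}

\begin{thm}
For one agent, validity of the formulae of Definition 1 is decidable, both over uniform models and over all models.
\end{thm}
\begin{proof}
By Lemmas \ref{quasi}, \ref{extract} and \ref{build}, a formula is satisfiable in a uniform model iff it has a quasimodel iff it has a certificate. The unsatisfiable formulae are recursively enumerable by Lemma \ref{quasi}, and the satisfiable ones by Lemma \ref{check}. Hence satisfiability, and so validity, is decidable. For all models, use the weak notions and Lemma \ref{weak}.
\end{proof}

\section{Lower Bounds}

\subsection{Detecting the Current Awareness}

The models constructed in this section are countable, uniform and partitioned into cells. Their atoms are finitely many \emph{markers}, one atom true exactly on each cell, and an infinite set $\mathcal H$ of \emph{hints}. Other atoms are false everywhere. Each agent is aware of exactly the markers and the cell atoms, and worlds in one cell have the same markers. So, in $M[+X]_i$, two worlds are related by $\approx_i$ iff they share a cell and agree on the hints in $X$. Unless we say otherwise, a world satisfies no marker or hint and is alone in its cell and its blocks.

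Fix two markers $l$ and $k$.

\begin{df}
Let $Y\subseteq\mathcal H$ be finite, and let $g$ be a world satisfying no hint. An \emph{$(i,Y)$-detector at $g$} consists of the following new worlds:
\begin{itemize}
\item a world $g_*$ in the cell of $g$, whose true hints are $\mathcal H\setminus Y$, and a $\sim_i$-partner of $g_*$ marked $l$;
\item for each $h\in Y$, a world $g_h$ in the cell of $g$, whose only true hint is $h$, and a $\sim_i$-partner of $g_h$ marked $k$.
\end{itemize}
\end{df}

\begin{lemma}\label{detect}
In $M[+X]_i$, we have $X\cap\mathcal H=Y$ iff $g\approx_ig_*$ and $g\not\approx_ig_h$ for all $h\in Y$.
\end{lemma}
\begin{proof}
We have $g\approx_ig_*$ iff $X\cap\mathcal H\subseteq Y$, and $g\approx_ig_h$ iff $h\notin X$.
\end{proof}

\subsection{One Agent}

A \emph{lossy channel system} has finitely many states and one queue over a finite alphabet. A transition $s\xrightarrow{!a}s'$ appends $a$ to the queue, and $s\xrightarrow{?a}s'$ removes $a$ from its front. Any letter may be lost at any time. It is not primitive recursive to decide whether a state $s_1$ is reachable from a state $s_0$ with the empty queue \cite{Sch}.

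A path of transitions from $s_0$ is \emph{executable} if some computation follows it. By matching reads greedily, this holds iff, in every prefix of the path, the word read is a subword of the word written. Replace $!a$ with $!a\,!\#$ and $?a$ with $?a\,?\#$, for a new letter $\#$. By the criterion, this preserves reachability of the old states. We may therefore assume that no path from $s_0$ reads a word with two equal adjacent letters.

\begin{thm}
For one agent, validity over uniform models is not primitive recursive. This holds already for formulae whose only operators are $I$, $[\approx]$, $[\circ^+]$ and $\boxplus$.
\end{thm}
\begin{proof}
Take symbols $\mathsf{st}_s$ for the states, and $\mathsf c_a$ and $\mathsf{seen}_a$ for the letters. Each symbol has its own marker $m$ and abbreviates
\[
I(\neg l\wedge\neg k)\wedge\hat I\bigl(m\wedge\langle\approx\rangle\hat Il\wedge[\approx]I\neg k\bigr).
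\]
For each letter $a$, take a marker $o_a$ and write $[a]\psi$ for $I(o_a\to[\approx]\psi)$. Let $\chi$ be the conjunction of $\neg\mathsf{st}_{s_1}$ and the formulae
\begin{align}
&\mathsf c_a\to\boxplus\mathsf{seen}_a&&\text{for all }a,\label{f1}\\
&\mathsf{seen}_a\wedge\mathsf c_b\to[a]\mathsf c_b&&\text{for all }a,b,\label{f2}\\
&\mathsf{st}_s\to\Diamond(\mathsf c_a\wedge\mathsf{st}_{s'})&&\text{for }s\xrightarrow{!a}s',\label{f3}\\
&\mathsf{st}_s\wedge\mathsf{seen}_a\to\neg[a]\neg\mathsf{st}_{s'}&&\text{for }s\xrightarrow{?a}s'.\label{f4}
\end{align}
The formula $\varphi=\mathsf{st}_{s_0}\wedge[\circ^+]\boxplus\chi$ is computable in polynomial time. We show that it has a uniform model iff $s_1$ is unreachable.

($\Rightarrow$) Let $M,w_0\vDash\varphi$ with $M$ uniform. Write ``at $(w,X)$'' for truth at $w$ in $M[+X]$. We claim the following for every reachable configuration $(s,a_1\dots a_n)$. There are a world $w$, EK-accessible from $w_0$ in $M$, and finite sets $X_1\subseteq\dots\subseteq X_n\subseteq X$, such that $\mathsf c_{a_j}$ holds at $(w,X_j)$ for each $j$ and $\mathsf{st}_s$ holds at $(w,X)$.

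Initially, take $w_0$ and $X=\emptyset$. For a loss, omit one $X_j$. For a write, use \eqref{f3}. For a read of $a=a_1$, formula \eqref{f1} gives $\mathsf{seen}_a$ at $(w,X)$ and at all $(w,X_j)$. By \eqref{f4}, there are worlds $w\sim v\approx w'$ in $M[+X]$, with $o_a$ true at $v$ and $\mathsf{st}_{s'}$ true at $(w',X)$. By Lemma \ref{mono}, $v\approx w'$ also holds in $M$ and in each $M[+X_j]$. So $w'$ is EK-accessible from $w_0$, and \eqref{f2} gives $\mathsf c_{a_j}$ at $(w',X_j)$ for $j\ge2$. This proves the claim. Since $\chi$ contains $\neg\mathsf{st}_{s_1}$, the state $s_1$ is unreachable.

($\Leftarrow$) Take one \emph{main block} for each word $\rho$. For each $\rho$ and $a$, take a cell of two worlds marked $o_a$, one in the block $\rho$ and one in the block $\rho a$. Index the hints by the non-empty words. Call a finite $Y\subseteq\mathcal H$ \emph{linear} if its indices form a chain under the prefix order. In that case, let $\omega$ be the longest index, or the empty word if $Y=\emptyset$.

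Write $\rho\trianglelefteq\omega$ if there is a non-decreasing, letter-preserving map from the positions of $\rho$ to those of $\omega$. For linear $Y$, we prescribe these truth values at $(\rho,Y)$:
\begin{itemize}
\item $\mathsf{st}_s$ holds iff some executable path to $s$ reads $\rho$ and writes $\omega$;
\item $\mathsf c_a$ holds iff $\omega$ ends in $a$ and $\rho\trianglelefteq\omega$;
\item $\mathsf{seen}_a$ holds iff $\rho a\trianglelefteq\omega$.
\end{itemize}
For non-linear $Y$, exactly the symbols $\mathsf{seen}_a$ hold. Whenever a symbol is to hold at $(\rho,Y)$, add to the block $\rho$ a world with its marker, and a $Y$-detector at that world. By Lemma \ref{detect}, the symbols take the prescribed values in $M[+X]$, where $Y=X\cap\mathcal H$. Outside the main blocks they are all false, so $\chi$ holds there.

We check $\chi$ on the block $\rho$. Formula \eqref{f1} holds because $\mathsf c_a$ implies $\rho a\trianglelefteq\omega$, and a larger set either extends $\omega$ or is not linear. For \eqref{f2}, the operator $[a]$ reaches only blocks indexed by prefixes of $\rho a$. For \eqref{f3}, add the hint indexed by $\omega a$. For \eqref{f4}, the word $\rho a$ is read by a path from $s_0$, so it has no equal adjacent letters. Thus $\rho a\trianglelefteq\omega$ makes it a subword of $\omega$. The extended path is executable, and $\mathsf{st}_{s'}$ holds on the block $\rho a$. Finally, $\mathsf{st}_{s_1}$ never holds. Hence $\varphi$ holds on the block of the empty word.
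\end{proof}

\subsection{Two Agents}

In the product of two Kripke frames, $\Box_1$ moves the first coordinate and $\Box_2$ the second. We use the following theorem of \cite{GKWZ05}. If $\mathcal C_1$ and $\mathcal C_2$ are classes of transitive frames, neither of bounded finite depth, then the logic of all products $\mathfrak F_1\times\mathfrak F_2$ with $\mathfrak F_i\in\mathcal C_i$ is undecidable.

Let $\mathfrak F$ be the finite subsets of a countably infinite set, ordered by inclusion. By that theorem, satisfiability in $\mathfrak F\times\mathfrak F$ is undecidable. The subframe generated by any point is isomorphic to the whole frame, so it suffices to consider satisfaction at $(\emptyset,\emptyset)$.

\begin{thm}
For two or more agents, validity is undecidable, both over uniform models and over all models. This holds already for formulae whose only operators are $E_1,E_2,\boxplus_1,\boxplus_2$.
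\end{thm}
\begin{proof}
Given a bimodal formula $\varphi$, take a marker $z$ and a marker $m_p$ for each variable $p$ of $\varphi$. Put
\[
\delta_i=\hat E_il\wedge E_i\neg k,\qquad\theta_p=\hat E_1\bigl(m_p\wedge\delta_2\wedge\hat E_2(\hat E_1z\wedge\delta_1)\bigr).
\]
Obtain $\varphi'$ by replacing each $p$ with $\theta_p$ and each $\Box_i$ with $\boxplus_i$.

Suppose that $M,w\vDash\varphi'$ for any model $M$. Base $\mathfrak F$ on $\PP$, and make $p$ true at $(X_1,X_2)$ iff $M[+X_1]_1[+X_2]_2,w\vDash\theta_p$. By induction on subformulae, $\varphi$ holds at $(\emptyset,\emptyset)$.

Conversely, base $\mathfrak F$ on $\mathcal H$, and take a valuation making $\varphi$ true at $(\emptyset,\emptyset)$. Start a uniform model with a world $w$. For each variable $p$ and each point $(Y_1,Y_2)$ at which it is true, add worlds
\[
w\sim_1f\sim_2g\sim_1g',
\]
with $f$ marked $m_p$ and $g'$ marked $z$. Add a $(1,Y_1)$-detector and a $(2,Y_2)$-detector at $g$.

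Consider $M[+X_1]_1[+X_2]_2$. Both agents are aware of all markers, so $E_i$ acts as $[\circ^+]_i$ in $\theta_p$. The EK-class of $w$ for agent 1 consists of $w$ and all the worlds $f$. The EK-class of a world $g$ for agent $i$ consists of the worlds $\approx_i$-related to $g$ and their $\sim_i$-partners. By Lemma \ref{detect}, $\delta_i$ holds on this class iff $X_i\cap\mathcal H=Y_i$.

The world $f$ is in the EK-class of its $g$ for agent 2. Within that class, $\hat E_1z$ holds exactly at the worlds that are also in the EK-class of $g$ for agent 1. So $\delta_2\wedge\hat E_2(\hat E_1z\wedge\delta_1)$ holds at $f$ iff $(X_1\cap\mathcal H,X_2\cap\mathcal H)=(Y_1,Y_2)$. Therefore $\theta_p$ holds at $w$ iff $p$ is true at $(X_1\cap\mathcal H,X_2\cap\mathcal H)$. By induction on subformulae, $M,w\vDash\varphi'$.
\end{proof}

\section{Related Work}

\paragraph*{Awareness and its dynamics}
The static semantics and the operators $[\pm Q]_i$ come from Kubono and Tojo \cite{KT}, who build on \cite{KRT}. We use only their semantics and not their Hilbert system. Kubono \cite{Kub} translates a fragment of $\mathcal{AIL}$ over uniform models into the unawareness structures used in economics. Operators for named changes of awareness in the FH setting are studied in \cite{vBVQ}. Halpern and R\^ego \cite{HR} quantify over formulae to express knowledge of unawareness, and obtain undecidable logics even for one agent. Our quantifier binds no variable, and it changes the agent's awareness.

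\paragraph*{Knowability and effort}
Quantifying over updates follows arbitrary public announcement logic \cite{APAL}, whose multi-agent version is undecidable \cite{FvD}. The symbol $\boxplus$ is taken from Liang and W\'ang \cite{LW}, who quantify over increases in an agent's skills. They determine the complexity of model checking, and leave that of satisfiability with quantifiers open. Their semantics differs from the one used here.

The closest relative of our one-agent logic is the subset space logic of knowledge and effort, which is decidable \cite{DMP} and EXPSPACE-complete \cite{HK}. Weiss and Parikh \cite{WP} axiomatized its version for directed spaces, in which, as here, two efforts can be combined. Over uniform models, $[\approx]$ and $\boxplus$ resemble these two modalities. Our language also has a relation that effort does not change, and the transitive closure of the two relations. Both are used in the proof of Theorem 2.

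\paragraph*{Methods}
Quasimodels and runs are standard tools for many-dimensional modal logics \cite{GKWZ03}. Kruskal's theorem for decidability, and lossy channel systems for hardness, were used for products with expanding domains in \cite{GKWZ06}. Theorem 3 rests on the undecidability theorem of \cite{GKWZ05}. Lemma \ref{star}, which serves only as a tool here, concerns a question close to the lossy tiling problems of \cite{BCC} and the sequential flow problem of \cite{CFO}.

\section{Conclusion}

Quantification over finite growth of awareness is eliminable in FH logic. With explicit knowledge defined as in $\mathcal{AIL}$, it expresses whether an unnamed hint would help. We showed that the resulting logic is decidable for one agent, although not primitive recursive over uniform models, and undecidable for two agents whose awareness grows independently. Several questions remain.
\begin{description}
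\item[Finite awareness] Our constructions use infinite awareness sets. We do not know whether Theorem 1 holds when all awareness sets must be finite.
\item[Other quantifiers] Our results do not cover a quantifier over becoming unaware, or a single quantifier over hints given to all agents at once.
\item[Bounds and axioms] The decision procedure runs two enumerations in parallel. It gives neither an explicit upper bound nor a Hilbert system.
\end{description}

\begin{thebibliography}{99}
\bibitem{ACBJ} P. A. Abdulla, A. Collomb-Annichini, A. Bouajjani and B. Jonsson. Using forward reachability analysis for verification of lossy channel systems. \emph{Formal Methods in System Design}, 25:39--65, 2004.
\bibitem{APAL} P. Balbiani, A. Baltag, H. van Ditmarsch, A. Herzig, T. Hoshi and T. de Lima. `Knowable' as `known after an announcement'. \emph{Review of Symbolic Logic}, 1:305--334, 2008.
\bibitem{vBVQ} J. van Benthem and F. R. Vel\'azquez-Quesada. The dynamics of awareness. \emph{Synthese}, 177:5--27, 2010.
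\bibitem{BCC} A. Blumensath, O. Carton and T. Colcombet. Asymptotic monadic second-order logic. In \emph{Proceedings of MFCS}, 2014.
\bibitem{CFO} T. Colcombet, N. Fijalkow and P. Ohlmann. Controlling a random population. \emph{Logical Methods in Computer Science}, 17(4), 2021.
\bibitem{DMP} A. Dabrowski, L. S. Moss and R. Parikh. Topological reasoning and the logic of knowledge. \emph{Annals of Pure and Applied Logic}, 78:73--110, 1996.
\bibitem{FH} R. Fagin and J. Y. Halpern. Belief, awareness, and limited reasoning. \emph{Artificial Intelligence}, 34:39--76, 1988.
\bibitem{FvD} T. French and H. van Ditmarsch. Undecidability for arbitrary public announcement logic. In \emph{Advances in Modal Logic}, volume 7, 2008.
\bibitem{GKWZ03} D. M. Gabbay, A. Kurucz, F. Wolter and M. Zakharyaschev. \emph{Many-Dimensional Modal Logics: Theory and Applications}. Elsevier, 2003.
\bibitem{GKWZ05} D. Gabelaia, A. Kurucz, F. Wolter and M. Zakharyaschev. Products of `transitive' modal logics. \emph{Journal of Symbolic Logic}, 70:993--1021, 2005.
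\bibitem{GKWZ06} D. Gabelaia, A. Kurucz, F. Wolter and M. Zakharyaschev. Non-primitive recursive decidability of products of modal logics with expanding domains. \emph{Annals of Pure and Applied Logic}, 142:245--268, 2006.
\bibitem{HR} J. Y. Halpern and L. C. R\^ego. Reasoning about knowledge of unawareness. \emph{Games and Economic Behavior}, 67:503--525, 2009.
\bibitem{HK} P. Hertling and G. Krommes. EXPSPACE-completeness of the logics K4$\times$S5 and S4$\times$S5 and the logic of subset spaces, Parts 1 and 2. arXiv:1908.03501 and arXiv:1908.03509, 2019.
\bibitem{Hig} G. Higman. Ordering by divisibility in abstract algebras. \emph{Proceedings of the London Mathematical Society} (3), 2:326--336, 1952.
\bibitem{Kru} J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. \emph{Transactions of the American Mathematical Society}, 95:210--225, 1960.
\bibitem{Kub} Y. Kubono. On translating epistemic operators in a logic of awareness. arXiv:2602.18040, 2026.
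\bibitem{KRT} Y. Kubono, T. Racharak and S. Tojo. Logic of awareness in agent's reasoning. In \emph{Proceedings of ICAART}, 2023.
\bibitem{KT} Y. Kubono and S. Tojo. A representation of explicit knowledge and epistemic indistinguishability in a logic of awareness. arXiv:2512.22477, 2025.
\bibitem{LW} X. Liang and Y. N. W\'ang. Epistemic skills: Reasoning about knowledge and oblivion. arXiv:2504.01733, 2025.
\bibitem{Sch} Ph. Schnoebelen. Verifying lossy channel systems has nonprimitive recursive complexity. \emph{Information Processing Letters}, 83:251--261, 2002.
\bibitem{WP} M. A. Weiss and R. Parikh. Completeness of certain bimodal logics for subset spaces. \emph{Studia Logica}, 71:1--30, 2002.
\end{thebibliography}

\end{document}
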